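\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{asm}{Assumption}
\newtheorem{propos}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\upshape(\roman*)}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pu}{p_{\uparrow}}
\newcommand{\pd}{p_{\downarrow}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\\}
\newcommand{\step}[1]{\smallskip\noindent{\em #1}\quad}

\begin{document}

\title{Noise can pollute the optimally controlled shallow lake}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
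The computations of \citet{KL} suggest that the optimally controlled stochastic shallow lake gets cleaner when the cost of pollution rises, when the discount rate falls, and when the noise grows. We prove the first two statements and show that the third cannot be turned into a monotonicity theorem. For the standard recycling rate, every bistable loss rate $b>1/2$, a small discount rate and a suitable cost, weak noise moves almost all the invariant mass from the clean state to the polluted one. We then construct a single smooth sigmoid recycling rate, $C^1$-close to the standard one, whose regime switching threshold can follow any continuous curve between the two attractors as the noise varies. The curve is followed to any given accuracy, at a small discount rate and on a window of small noise intensities that depend on the curve and the accuracy. In particular, the dominant state of this lake can alternate any number of times.
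\end{abstract}

\section{Introduction}

A shallow lake that receives phosphorus from farms and towns may be clear (oligotrophic) or turbid (eutrophic), and may stay in either condition for a long time. In the model that goes back to \citet{CLB} and \citet{MXZ}, with a random rate of loss, its phosphorus content solves
\begin{equation}\label{dyn}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)dW_t,\qquad x(0)=x\ge0 .
\end{equation}
Here $u>0$ is the loading, $b$ is the mean loss rate and $\sigma$ is the noise intensity. The sigmoid function $r$ describes recycling from the sediment, and the standard choice is $r_0(x)=x^2/(1+x^2)$.

A planner weighs the profit from loading against the damage to the lake. With a cost of pollution $c>0$ and a discount rate $\rho>0$, this leads to the value function
\begin{equation}\label{value}
V(x)=\sup_u\ \EE_x\left[\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt\right].
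\end{equation}

When $\sigma=0$, the optimal dynamics may have an oligotrophic and a eutrophic equilibrium, separated by a Skiba point. The relevant parameter regions were mapped by \citet{W03} and \citet{KW}.

When $\sigma>0$, the equilibria are replaced by stochastic attractors and the Skiba point by a regime switching threshold. \citet{GKW} studied these by formal small noise expansions. \citet{KLS} characterised $V$ as a viscosity solution. \citet{KL} extended the characterisation to general recycling rates, found the invariant distribution of the optimally controlled lake, and computed how its modes move with $c$, $\rho$ and $\sigma$. In their diagrams the lake gets cleaner as $c$ increases, as $\rho$ decreases and as $\sigma$ increases. They tentatively read the last effect as a cleaning action of noise on the bulk of the distribution, while noting that the far tail gets heavier. Later, \citet{KL24} proved an Arrhenius law for the transition times as $\sigma\to0$ with the other parameters fixed.

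The present work asks how far these three observations can be made into theorems. Those on $c$ and $\rho$ hold for every recycling rate allowed in \citet{KL} (Proposition \ref{mono}). The one on $\sigma$ fails already for $r_0$. For every bistable $b>1/2$ we find the phase diagram, to first order, near the point where the two states are equally good for a patient planner. There, weak noise always favours the \emph{eutrophic} state (Proposition \ref{standard} and Theorem \ref{phase}). Our main example shows that no other law can replace the conjectured one in the class of sigmoid rates. For one fixed smooth lake, every continuous curve between the attractors occurs, to any accuracy, as the graph of the threshold against the noise, for a suitable small discount rate and a suitable window of small noise (Theorem \ref{universal}).

The selection of an equilibrium by small noise has been studied for ergodic problems by \citet{AIPS} and \citet{ABB}. For Hamilton--Jacobi equations on a torus, \citet{MNT} and \citet{IS} identify the limit when discount and viscosity vanish at comparable rates. The relation $\Xi=\rho D(s)$ in Theorem \ref{phase} is the counterpart of their formula for the lake, which their hypotheses do not cover, and we claim no novelty for this selection principle. What is new is the sign of the noise term over the whole bistable range, its consequences for the invariant distribution, and Theorem \ref{universal}. It is known that viscosity alone may fail to select a limit (see the discussion in \citealp{MNT}); Theorem \ref{universal} prescribes the entire dependence on the noise over a window. Its construction borrows two ideas. One is the sensitivity of a semiclassical double well to a tiny perturbation \citep{JMS,Simon}. The other is the use of nested scales in examples of chaotic temperature dependence \citep{ER,CRL}.

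Section \ref{analytic} contains the statements and their proofs. Section \ref{numerics} evaluates the constants in one case.

\section{Analytical Results}\label{analytic}

We first fix the notation and recall what we need from earlier work. All statements are then given in subsection \ref{statements} and proved in subsection \ref{proofs}.

Controls are admissible in the sense of \citet{KL}: they are positive, adapted and locally integrable, satisfy $\EE\int_0^\infty e^{-\rho t}\ln u\,dt<\infty$, and give \eqref{dyn} a unique strong solution. A \emph{lake} is a tuple $(r,b,c,\rho,\sigma)$ that meets the hypotheses of that paper.

\begin{asm}\label{basic}
We have $0<\sigma^2<\rho+2b$. The function $r$ is nondecreasing and locally Lipschitz, $r(0)=0$, and $r(x)<(b+\rho)x$ for small $x>0$. It has a finite limit $a$ at infinity, and $x(a-r(x))$ has a finite limit too.
\end{asm}

\noindent
Throughout, we write
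\[
\eps=\frac{\sigma^2}{2},\qquad m(x)=bx-r(x),\qquad p=-V',\qquad A=\frac{c}{\rho+2b-\sigma^2}.
\]
The following facts are from Section 2.1 of \citet{KL}, in particular Propositions 2--5 and Theorem 2.1. The function $V$ belongs to $C^1[0,\infty)\cap C^2(0,\infty)$, $p$ is positive, and
\begin{equation}\label{HJB}
\eps x^2p'=mp-\ln p-1-cx^2-\rho V\quad(x>0),\qquad \ln p(0)+1+\rho V(0)=0 .
\end{equation}
Moreover,
\begin{equation}\label{known}
p(x)\ge 2Ax,\qquad \lim_{x\to\infty}\frac{V(x)}{x^2}=-A,\qquad \rho V(0)\le\ln\frac{b+\rho}{\sqrt{2ec}} .
\end{equation}
The optimally controlled lake is the diffusion \eqref{dyn} with $u=1/p(x)$; see also Theorem 3 of \citet{KL24}. Its drift is $h=1/p-m$, and its invariant distribution $\mu$ has the density
\begin{equation}\label{density}
f(x)=\frac{1}{Zx^2}\,e^{-G(x)/\eps},\qquad G'=-\frac{h}{x^2}.
\end{equation}
The \emph{stochastic attractors} are the local maximisers of $xf(x)$, and the \emph{regime switching thresholds} are its local minimisers. They are governed by the sign of
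\[
g=h-\eps x=\eps x^2\big(\ln (xf)\big)'.
\]
We denote by $T_y$ the time at which the optimally controlled lake first hits $y$.

\subsection{Statements}\label{statements}

Proposition \ref{mono} confirms the observations on $c$ and $\rho$. It also shows that noise close to the largest admissible intensity does clean the lake.

\begin{propos}\label{mono}\leavevmode
\begin{enumerate}
\item Let two lakes have the same $r,b,\sigma$, and let $c_1\le c_2$ and $\rho_1\ge\rho_2$. Then $p_1\le p_2$ and $f_2/f_1$ is nonincreasing. In particular, $\mu_2[x,\infty)\le\mu_1[x,\infty)$ for all $x$.
\item If $r(x)\le bx$ for all $x$, then $\mu$ converges weakly to the point mass at $0$ as $\sigma^2\uparrow\rho+2b$.
\end{enumerate}
\end{propos}

Holding a noiseless lake at the level $x$ requires the loading $m(x)$ and pays $\ln m(x)-cx^2$ per unit time. Our examples lie near a cost at which two levels tie.

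\begin{asm}\label{balanced}
The function $r$ is smooth and as in Assumption \ref{basic}, $\inf_{x>0}m(x)/x>0$, and $c_*>0$. The function $\ell(x)=\ln m(x)-c_*x^2$ attains its maximum $\la$ at exactly two points $x_-<x_+$, and $\ell''(x_\pm)<0$.
\end{asm}

\noindent
We then call $(r,b,c_*)$ \emph{balanced}, and set
\begin{equation}\label{kappa}
\kappa_\pm=\frac{x_\pm^2}{m(x_\pm)}\Big(\sqrt{-\ell''(x_\pm)}-2c_*x_\pm\Big).
\end{equation}
As we shall see, noise lowers the payoff rate near $x_\pm$ by about $\eps\kappa_\pm$. The next proposition says that in the standard lake the clean state always loses more. We call $b$ \emph{bistable} if $b>1/2$ and, for $r=r_0$ and some $c_*>0$, the function $\ell$ has more than one global maximiser.

\begin{propos}\label{standard}
Every $b\in(1/2,3/4)$ is bistable. For every bistable $b$, the triple $(r_0,b,c_*)$ is balanced, $1/\sqrt3<x_+\le1/x_-$, and $\kappa_->\kappa_+$.
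\end{propos}

Let $\psi(t)=t-1-\ln t$. For a balanced triple, let $\pu\le 1/m\le\pd$ be the two solutions $P$ of $\psi(mP)=\la-\ell$. For $s\in[x_-,x_+]$ define
\begin{gather*}
D(s)=\int_{x_-}^s\pd\,dx+\int_s^{x_+}\pu\,dx,\\
H_-(s)=\int_{x_-}^s\Big(m-\frac1{\pd}\Big)\frac{dx}{x^2},\qquad
H_+(s)=\int_s^{x_+}\Big(\frac1{\pu}-m\Big)\frac{dx}{x^2}.
\end{gather*}
The functions $D$ and $H_-$ are strictly increasing, $H_+$ is strictly decreasing, and $H_-(s_*)=H_+(s_*)$ for a unique $s_*\in(x_-,x_+)$. Put $U_\pm=(x_\pm-\delta,x_\pm+\delta)$. We say that a lake \emph{has profile $s$ up to $\delta$} if:
\begin{itemize}
\item it has exactly two stochastic attractors and one threshold, which lie within $\delta$ of $x_-$, $x_+$ and $s$, respectively;
\item $|\eps\ln\EE_{x_-}T_{x_+}-H_-(s)|<\delta$ and $|\eps\ln\EE_{x_+}T_{x_-}-H_+(s)|<\delta$;
\item $\mu(U_-)>1-\delta$ if $s\ge s_*+\delta$, and $\mu(U_+)>1-\delta$ if $s\le s_*-\delta$.
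\end{itemize}

\begin{thm}\label{phase}
Let $(r,b,c_*)$ be balanced and put
\[
\Xi=(c-c_*)(x_+^2-x_-^2)-\frac{\sigma^2}{2}(\kappa_--\kappa_+).
\]
For every $\delta>0$ there is $K$ such that the following hold whenever $\rho,\sigma,|c-c_*|<1/K$.
\begin{enumerate}
\item If $\Xi\ge\rho D(s_*)+\delta(\rho+\sigma^2)$, then $\mu(U_-)>1-\delta$. If $\Xi\le\rho D(s_*)-\delta(\rho+\sigma^2)$, then $\mu(U_+)>1-\delta$.
\item If $\sigma^2\le\rho/\delta$ and $\Xi=\rho D(s)$ with $x_-+\delta\le s\le x_+-\delta$, then the lake has profile $s$ up to $\delta$.
\item If $c-c_*\ge K(\rho+\sigma^2)$, then there is exactly one stochastic attractor, and it lies in $U_-$.
\end{enumerate}
\end{thm}

\noindent
Together with Proposition \ref{standard}, this gives a counterexample in the standard model.

\begin{clr}\label{pollute}
Let $r=r_0$, let $b$ be bistable and let $\delta>0$. There are $K_1,K_2,\sigma_1>0$ such that, for all small $\rho$ and $c=c_*+K_1\rho$:
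\begin{enumerate}
\item if $0<\sigma^2\le\rho$, the lake has a single stochastic attractor and $\mu(U_-)>1-\delta$;
\item if $K_2\rho\le\sigma^2\le\sigma_1^2$, then $\mu(U_+)>1-\delta$.
\end{enumerate}
\end{clr}

\begin{rmk}
By Proposition \ref{mono}(ii), this lake is first clean, then polluted, and then clean again as $\sigma$ increases.
\end{rmk}

\begin{rmk}
Theorem \ref{phase}(ii) also shows that the Arrhenius law is not uniform in the parameters. Let $r=r_0$, let $b$ be bistable, let $x_-<s<s_0<x_+$, and take $c=c_*+\rho D(s_0)/(x_+^2-x_-^2)$. As $\rho\to0$, the exponent $\eps\ln\EE_{x_-}T_{x_+}$ tends to $H_-(s_0)$ if $\sigma^2=o(\rho)$. It tends instead to $H_-(s)$, which can be arbitrarily small, if $\sigma^2=2\rho\,(D(s_0)-D(s))/(\kappa_--\kappa_+)$.
\end{rmk}

\noindent
We now state the main example.

\begin{thm}\label{universal}
Let $b$ be bistable, with the corresponding $c_*$ and $x_\pm$, and let $\gamma>0$. There is $r\in C^\infty[0,\infty)$ with the following properties.
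\begin{enumerate}
\item We have $\|r-r_0\|_{C^1}<\gamma$, and $r=r_0$ outside the $\gamma$-neighbourhood of $\{x_-,x_+\}$. The derivatives $r'$ and $r''$ have everywhere the same signs as $r_0'$ and $r_0''$. The triple $(r,b,c_*)$ is balanced, with the same $x_\pm$.
\item For every continuous $\zeta:[1,2]\to(x_-,x_+)$ and every $\delta>0$ there are $\rho,\eta\in(0,\delta)$ such that, for all $t\in[1,2]$, the lake $(r,b,c_*,\rho,t\eta)$ has profile $\zeta(t)$ up to $\delta$.
\end{enumerate}
\end{thm}

\begin{rmk}
Let $\zeta$ cross $s_*$ a given number of times. Then, with every other parameter fixed, increasing the noise sends almost all the invariant mass back and forth that many times, while the lake keeps exactly two attractors. The discount rate depends on $\zeta$ and $\delta$. We do not claim infinitely many reversals at one discount rate.
\end{rmk}

Both theorems rest on four lemmas. Fix a balanced triple $(r,b,c_*)$. The first three lemmas concern a sequence of lakes $(r_n,b,c_n,\rho_n,\sigma_n)$ with $c_n\to c_*$ and $\rho_n,\sigma_n\to0$. We assume that the $r_n$ are smooth, agree with $r$ outside a fixed compact subset of $(0,\infty)$, and converge to $r$ in $C^3$. We write $m_n=bx-r_n$ and drop the index $n$ elsewhere. The symbols $m,\ell,\pu,\pd,D,H_\pm$ refer to the limit triple. Assertions hold for large $n$, and $C$ denotes constants independent of $n$. For a positive function $P$, let
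\[
\cR[P]=m_nP-\ln P-1-cx^2-\eps x^2P'=\psi(m_nP)+\ln m_n-cx^2-\eps x^2P' ,
\]
so that \eqref{HJB} reads $\cR[p]=\rho V$.

\begin{lemma}\label{bounds}
On each compact subset of $(0,\infty)$ we have $\rho|V|\le C$, $1/C\le p\le C$ and $p'\le C$. There are $\alpha_1\in(0,x_-)$ and $\alpha_2>x_+$ such that $g\ge1/C$ on $(0,\alpha_1]$ and $h\le-1/C$ on $[\alpha_2,\infty)$.
\end{lemma}

\begin{lemma}\label{shape}
There are a subsequence and $s\in[x_-,x_+]$ such that $p\to p_s$ in $L^1_{\rm loc}(0,\infty)$, where
\[
p_s=\pu\ \text{ on }(0,x_-)\cup(s,x_+),\qquad p_s=\pd\ \text{ on }(x_-,s)\cup(x_+,\infty).
\]
Along it, $\mu$ converges to the point mass at $x_-$ if $s>s_*$, and to the point mass at $x_+$ if $s<s_*$. Also $\eps\ln\EE_{x_\mp}T_{x_\pm}\to H_\mp(s)$. If $x_-<s<x_+$, there are exactly two attractors and one threshold, and they converge to $x_-$, $x_+$ and $s$.
\end{lemma}

\noindent
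The next lemma locates $s$ from approximate solutions near $x_\pm$. Let $P_0^\pm$ equal $\pu$ to the left of $x_\pm$ and $\pd$ to the right of it.

\begin{lemma}\label{select}
Suppose that, on fixed neighbourhoods of $x_\pm$, there are $C^1$ functions $P^\pm=P^\pm_n$ converging uniformly to $P_0^\pm$ and satisfying
\[
|\cR[P^\pm]-\Lambda^\pm|\le\tau,
\]
where $\Lambda^\pm=\Lambda_n^\pm$ and $\tau=\tau_n>0$ are numbers with $\eps\ln\tau\to0$. Then, along the subsequence of Lemma \ref{shape},
\begin{equation}\label{local}
\begin{aligned}
\rho V(x_\pm)&\ge\Lambda^\pm-2\tau-o(\rho),\\
\rho V(x_\pm)&\le\Lambda^\pm+2\tau+o(\rho)\quad\text{if }s\ne x_\pm .
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{gap}
\begin{aligned}
\Lambda^--\Lambda^+&\ge\rho D(s)-4\tau-o(\rho)\quad\text{if }s>x_-,\\
\Lambda^--\Lambda^+&\le\rho D(s)+4\tau+o(\rho)\quad\text{if }s<x_+ .
\end{aligned}
\end{equation}
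In particular, if $\tau=o(\rho)$ and $(\Lambda^--\Lambda^+)/\rho\to D(s_0)$ with $s_0\in(x_-,x_+)$, then $s=s_0$.
\end{lemma}

\noindent
The approximate solutions come from a small noise expansion, in the spirit of \citet{GKW}.

\begin{lemma}\label{series}
Let $r_n=r$. There are functions $P_k^\pm$ and numbers $\la_k^\pm$, $k\ge0$, depending smoothly on $(x,c)$ near $(x_\pm,c_*)$, such that for every $j$, uniformly in $x$ and $c$,
\begin{equation}\label{wkb}
\cR\Big[\sum_{k\le j}\eps^kP_k^\pm\Big]=\sum_{k\le j}\eps^k\la_k^\pm+O(\eps^{j+1}).
\end{equation}
We have $\la_0^\pm=\la-(c-c_*)x_\pm^2+O((c-c_*)^2)$. At $c=c_*$:
\begin{enumerate}
\item $P_0^\pm$ are the functions defined above, and $\la_1^\pm=-\kappa_\pm$.
\item Let $k\ge2$ and $y=x-x_+$. If a smooth function $ty^{2k}+O(y^{2k+1})$ is added to $m$ near $x_+$, then $\la_0^+,\dots,\la_{k-1}^+$ do not change, and $\la_k^+$ changes by a fixed nonzero multiple of $t$.
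\end{enumerate}
\end{lemma}

\subsection{Proofs}\label{proofs}

\pf{Proposition \ref{mono}}
(i) We may assume that the two lakes differ, so that $A_1<A_2$. By \eqref{HJB}, the function $q=p_1-p_2$ satisfies
\[
\eps x^2q'=mq-\ln(p_1/p_2)+k,\qquad k=(c_2-c_1)x^2-\rho_1V_1+\rho_2V_2 .
\]
Suppose that $(y,z)$ is a component of $\{x>0:q(x)>0\}$. On it, $k'=2(c_2-c_1)x+\rho_1p_1-\rho_2p_2>0$. By \eqref{known} we have $V_1-V_2\to+\infty$, while $(V_1-V_2)'=-q$, so $z<\infty$. Then $q(z)=0\ge q'(z)$, which gives $k(z)\le0$. In the same way $k(y)\ge0$ if $y>0$. If $y=0$, then $k(0)=\ln(p_1(0)/p_2(0))\ge0$. This contradicts $k'>0$. Hence $p_1\le p_2$, and $\eps x^2(\ln(f_2/f_1))'=1/p_2-1/p_1\le0$.

(ii) By \eqref{known}, $h\le1/(2Ax)$. So $f/f_A$ is nonincreasing, where $f_A$ is the probability density proportional to $x^{-2}\exp(-1/(4A\eps x^2))$. Thus $\mu$ is stochastically dominated by a fixed law rescaled by the factor $(A\eps)^{-1/2}$, which tends to zero.\qed

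\pf{Proposition \ref{standard}}
Write $c=c_*$ and
\[
S=\frac{2x}{1+x^2},\quad Y=\frac{x^2-1}{x^2+1},\quad \nu=\frac mx=b-\frac S2,\quad \theta=\frac{m'}{\nu},\quad k=\frac{b-S^3}{\nu}.
\]
Then $S^2+Y^2=1$, $r_0'=S/(1+x^2)$, $m'=\nu+SY/2$ and $m'+xr_0''=b-S^3$. At a critical point of $\ell$ we have
\begin{equation}\label{crit}
\theta=2cx^2,\qquad -x^2\ell''=\theta^2+\theta+\frac{xr_0''}{\nu}=\theta^2+k .
\end{equation}
At a maximiser, \eqref{kappa} therefore becomes
\begin{equation}\label{kappa2}
\kappa=\frac{\sqrt{\theta^2+k}-\theta}{\nu}=\frac{k}{\nu\big(\theta+\sqrt{\theta^2+k}\big)} .
\end{equation}

Suppose the maximiser of $\ell$ were unique for every $c>0$. It would be continuous in $c$ and would tend to $\infty$ as $c\to0$ and to $0$ as $c\to\infty$. So it would equal $1$ for some $c$. But at $x=1$ we have $\theta^2+k=(2b-\frac32)/(b-\frac12)$, which is negative for $1/2<b<3/4$. These values of $b$ are therefore bistable.

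Now let $b$ be bistable. Let $x_-<x_+$ be two global maximisers and let $x_0$ minimise $\ell$ between them. Subscripts $-,0,+$ denote values at these points.

\step{Position of the critical points.}
At $x_0$ we have $\theta^2+k\le0$, that is, $0<m'^2\le\nu(S^3-b)$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{middle}
b<S_0^3\le1,\qquad 2m'(x_0)\le S_0^3-\tfrac12S_0 .
\end{equation}
Since $m'+xr_0''<0$ at $x_0$, we have $r_0''(x_0)<0$, so $x_+>x_0>1/\sqrt3$.

Because $\nu(1/x)=\nu(x)$, for $x>1$ the difference $\ell(x)-\ell(1/x)$ has the sign of $\Theta(x)-c$, where $\Theta(x)=2\ln x/(x^2-x^{-2})$. This function decreases strictly from $\Theta(1+)=1/2$. Hence
\begin{equation}\label{half}
x_+>1\quad\Longrightarrow\quad c\le\Theta(x_+)<\tfrac12 .
\end{equation}
If $x_0\ge1$, then \eqref{middle} gives $2m'\le S/2$ at $x_0$, and so
\[
\frac1{2cx_0^2}=1-\frac{S_0Y_0}{2m'(x_0)}\le1-2Y_0\le\frac{1-Y_0}{1+Y_0}=\frac1{x_0^2}.
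\]
This contradicts \eqref{half}. Thus $x_-<x_0<1$. Now $\ell(x_-)\ge\ell(1/x_-)$ gives $c\ge\Theta(1/x_-)$, and with \eqref{half} we obtain $x_+\le1/x_-$. In particular, $S_-\le S_+$.

\step{Number of critical points.}
Let $z=x_0^2<1$. The inequality $\frac12(2-z)(S_0^2-\frac12)<z/(1+z)$ is equivalent to $z^3-12z^2+9z-2<0$, which holds because $-11z^2+9z-2<0$. With \eqref{middle} it gives $(2-z)m'<zr_0'=z(b-m')$ at $x_0$, that is, $2m'<bz$. Since $m'=2cz\nu$ and $\nu\ge b-\frac12$, we get $c(4b-2)<b$.

The critical points of $\ell$ are the positive zeros of
\begin{align*}
\Pi(x)&=(1+x^2)^2(2cxm-m')\\
&=2bcx^6-2cx^5+b(4c-1)x^4-2cx^3+2b(c-1)x^2+2x-b .
\end{align*}
As $b<1$ and $c(4b-2)<b$, the coefficients of $(1+x)\Pi$ have the signs $+,-,-,-,-,+,+,-$. By Descartes' rule, $x_-,x_0,x_+$ are the only positive zeros and they are simple. So the triple is balanced.

\smallskip
It remains to prove $\kappa_->\kappa_+$. By \eqref{kappa2}, $\kappa$ has the sign of $b-S^3$, so this is clear if $S_-^3<b\le S_+^3$. Two cases are left.

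\step{The case $b\le S_-^3$.}
Here $\kappa_\pm\le0$ and $r_0''(x_-)<0$, so $x_->1/\sqrt3$. As $\ell'>0$ on $(0,x_-)$, we have $m'(1/\sqrt3)>0$, that is, $b>3\sqrt3/8$. Write
\[
\Pi=(x-x_-)(x-x_0)(x-x_+)Q,\qquad Q=q_3x^3+q_2x^2+q_1x+q_0 .
\]
Then $Q>0$ on $[0,\infty)$, and $q_2=2c\big(b(x_-+x_0+x_+)-1\big)>0$. Multiplying a polynomial by $x-y$, with $y>0$, adds at least one sign change to its coefficients. So $(1+x)Q$ has none, and $q_0,q_2\ge-q_1$. It follows that
\[
-x^4(Q/x^3)'=q_2x^2+2q_1x+3q_0>0,
\]
since for $q_1<0$ this is at least $|q_1|(x^2-2x+3)$.

The positive function $E=(1+x^2)^2\nu=b(1+x^2)^2-x-x^3$ is convex, and $E'(1/\sqrt3)=16b/(3\sqrt3)-2>0$. Therefore $w=Q/(x^3E)$ is positive and strictly decreasing on $[x_-,x_+]$, and
\[
\ell'=-(x-x_-)(x-x_0)(x-x_+)\,x^2w .
\]
Put $\pi=(x-x_-)(x_+-x)x^2$. Since $\ell(x_-)=\ell(x_+)$, the point $x_0$ is the mean of $x$ under the weight $\pi w$ on $[x_-,x_+]$. Hence
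\[
\frac{x_0-x_-}{x_+-x_0}=\frac{\int(x-x_-)\pi w}{\int(x_+-x)\pi w}>\frac{w_+}{w_-}\cdot\frac{\int(x-x_-)\pi}{\int(x_+-x)\pi}\ge\frac{w_+}{w_-},
\]
where the last step holds because $x^2$ is increasing. This says that $-\ell''/x^2$ is larger at $x_-$ than at $x_+$. Now
\[
-\kappa=\frac{x^3}{m}\Big(2c-\sqrt{-\ell''/x^2}\Big)\ge0 .
\]
The factor $x^3/m$ is increasing, because $3\nu-m'=2b-S-\frac12SY\ge2b-\frac54>0$. Thus $-\kappa_-<-\kappa_+$.

\step{The case $S_+^3<b$.}
Here $S_+<S_0$, so $x_+>1$ and $c<1/2$. Hence $\theta_-<x_-^2$. Also $k_\pm>0$, and \eqref{kappa2} gives
\begin{equation}\label{plus}
\kappa_+<\frac{k_+}{2m'(x_+)} .
\end{equation}

Suppose first that $S_-^2\le1/2$, that is, $x_-\le\sqrt2-1$. Then $k_-\ge1$ and $\theta_-<0.172$. From $\theta\nu=m'\ge b-S=2\nu-b$ we get $\nu_-\le b/(2-\theta_-)$. So
\[
\kappa_-\ge\frac{(1-\theta_-)(2-\theta_-)}{b}>\frac3{2b}.
\]
On the other hand $k\le3/2$ everywhere, because $\frac32\nu-(b-S^3)\ge\frac14(1+S)(1-2S)^2$. For $x\ge1$ we have $r_0'\le S^3/2$, so $m'(x_+)>b/2$. By \eqref{plus}, $\kappa_+<3/(2b)$.

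Suppose finally that $S_-^2>1/2$. In this range of $S$ we have $k<1$ and $dk/dS=(k/2-3S^2)/\nu<0$, so $k_+\le k_-<1$. If $x_+\le4/3$, then $S_0>S_+\ge24/25$ and $x_0>3/4$. By \eqref{middle} we would have
\[
b\le\tfrac14+r_0'(\tfrac34)=0.8644<(24/25)^3\le S_+^3,
\]
which is false. So $x_+>4/3$. Then $r_0'(x_+)<r_0'(4/3)=0.3456<S_-/2$, that is, $\nu_-<m'(x_+)$. Moreover $\theta_-<x_+^{-2}<3/4$, so $\theta_-+\sqrt{\theta_-^2+k_-}<2$. By \eqref{kappa2} and \eqref{plus},
\[
\kappa_->\frac{k_-}{2\nu_-}>\frac{k_+}{2m'(x_+)}>\kappa_+ .
\]
This completes the proof.\qed

\pf{Lemma \ref{bounds}}
For the control $u\equiv1$ and $\sigma^2\le b$, It\^o's formula gives $\EE x^2(t)\le C+x^2$. With \eqref{known} and the monotonicity of $V$, this yields $-C(1+x^2)\le\rho V\le C$. There is $\nu_0>0$ such that $\nu_0x\le m_n\le bx$. Since $A\to c_*/(2b)$, the bound $p\ge2Ax$ gives both the lower bound on $p$ and the existence of $\alpha_2$.

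Fix $y>0$. If $M$ is large, the right-hand side of \eqref{HJB} is at least $\nu_0xp/2$ whenever $x\ge y$ and $p\ge Mx$. For $\eps\le\nu_0/4$ we then have $xp'\ge2p$. So if $p\ge Mx$ at one point of $[y,\infty)$, then $p/x^2$ is nondecreasing from there on. This contradicts the quadratic growth of $V$. Hence $p\le Mx$ on $[y,\infty)$.

There is $C_0$ such that $\ln p(0)\le C_0$ and the right-hand side of \eqref{HJB} is at most $bxp-\ln p+C_0$ on $(0,1]$. Take $M=e^{C_0+1}$ and $\alpha_1<\min\{1,x_-,1/(2bM)\}$. Then $p'<0$ at any point of $(0,\alpha_1]$ where $p=M$. So $p<M$ on this interval, and $g\ge1/M-(b+\eps)\alpha_1\ge1/(4M)$ there.

Finally, differentiate \eqref{HJB} twice and put $w=p'$:
\[
\frac{w^2}{p^2}=\eps x^2w''+(4\eps x+h)w'+(2\eps-2m_n'-\rho)w+2c-m_n''p .
\]
On a compact interval $[y,z]$ this gives $w^2\le C(1+|w'|+(w'')^+)$. Let $\chi=L\big((x-y)^{-2}+(z-x)^{-2}\big)$, with $L$ so large that $C(1+|\chi'|+\chi'')<\chi^2$. At a maximum point of $w-\chi$ we get $w^2<\chi^2$. So $w<\chi$ on $(y,z)$.\qed

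\pf{Lemma \ref{shape}}
Let $P$ be a positive $C^1$ function on an interval. Subtracting $\cR[p]=\rho V$ from $\cR[P]$, we obtain
\begin{equation}\label{identity}
\big((p-P)\,\omega\big)'=\big(\cR[P]-\rho V\big)\frac{\omega}{\eps x^2},
\end{equation}
where
\[
\omega=\exp\Big(-\frac1\eps\int^x\frac{B(y)}{y^2}\,dy\Big),\qquad B=m_n-\int_0^1\frac{dt}{tp+(1-t)P}.
\]
We apply this to $\hat p=1/(m_n+\eps x)$. Put $\Gamma=\cR[\hat p]-\rho V$ and $\tilde g=(\hat p-p)\omega$. Then $\tilde g$ has the sign of $g$, and $\tilde g'$ has the sign of $-\Gamma$. Also $\cR[\hat p]\to\ell$ in $C^2_{\rm loc}(0,\infty)$.

\step{The limit of $\rho V$.}
By Lemma \ref{bounds}, along a subsequence $\rho V$ converges locally uniformly to a constant $\la'$. Integrating $\eps p'\ge(\ln m_n-cx^2-\rho V)/x^2$ over an arbitrary compact interval and passing to the limit, we find $\ell\le\la'$. If $\la'>\la$, then $\Gamma<0$ on $[\alpha_1,\alpha_2]$, which contradicts $g(\alpha_1)>0>g(\alpha_2)$. So $\la'=\la$.

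\step{The sign of $g$.}
On $[\alpha_1,\alpha_2]$ we now have $\Gamma\to\ell-\la$ uniformly, and $\Gamma''=\cR[\hat p]''+\rho p'\le\ell''+o(1)$. Thus $\Gamma$ is strictly concave on fixed neighbourhoods of $x_\pm$. The set $\{\Gamma\ge0\}\cap[\alpha_1,\alpha_2]$ is therefore the union of two possibly empty compact intervals $J_\pm\subset(x_\pm-\delta_n,x_\pm+\delta_n)$, where $\delta_n\to0$. The function $\tilde g$ decreases strictly on $J_\pm$ and increases strictly on the complementary intervals.

It follows that $g>0$ on $(0,x_--\delta_n]$ and $g<0$ on $[x_++\delta_n,\infty)$. Moreover, there is $s_n\in[x_-+\delta_n,x_+-\delta_n]$ such that $g<0$ on $(x_-+\delta_n,s_n)$ and $g>0$ on $(s_n,x_+-\delta_n)$. Pass to a subsequence with $s_n\to s$. If $x_-<s<x_+$, the monotonicity pattern of $\tilde g$ shows that $g$ has exactly three zeros and changes sign at each of them. One lies in $J_-$, one is $s_n$, and one lies in $J_+$. This proves the last assertion of the lemma.

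\step{The limit of $p$.}
Multiply \eqref{HJB} by $\eps p'$ and integrate over a compact interval. Integration by parts and Lemma \ref{bounds} give
\[
\int(\eps xp')^2dx=\eps\int\big(m_np-\ln p-1-cx^2-\rho V\big)p'\,dx=O(\eps).
\]
So $\psi(m_np)\to\la-\ell$ almost everywhere along a further subsequence. The sign of $g$ determines which root $p$ approaches. Hence $p\to p_s$ almost everywhere, and in $L^1_{\rm loc}$ by bounded convergence.

\step{Invariant distribution and transition times.}
Normalise $G(x_-)=0$. Then $G\to G_s$ locally uniformly, where $G_s'=(m-1/p_s)/x^2$. The function $G_s$ decreases strictly on $(0,x_-)$ and $(s,x_+)$ and increases strictly on the other two intervals. Also $G_s(s)-G_s(x_\pm)=H_\pm(s)$. Since $\eps x^2(e^{-G/\eps})'=he^{-G/\eps}$, Lemma \ref{bounds} controls the tails:
\[
\int_0^{\alpha_1}e^{-G/\eps}\frac{dx}{x^2}\le C\eps e^{-G(\alpha_1)/\eps},\qquad
\int_{\alpha_2}^\infty e^{-G/\eps}\frac{dx}{x^2}\le C\eps e^{-G(\alpha_2)/\eps}.
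\]
The remaining assertions follow from Laplace's principle, applied to \eqref{density}, to the classical formula
\[
\EE_{x_-}T_{x_+}=\frac1\eps\int_{x_-}^{x_+}\!\!\int_0^y e^{(G(y)-G(z))/\eps}\,\frac{dz}{z^2}\,dy,
\]
and to its analogue for $\EE_{x_+}T_{x_-}$, in which $z$ runs over $(y,\infty)$.\qed

\pf{Lemma \ref{select}}
Fix a small $d>0$ and integrate \eqref{identity} over $[x_+-d,x_++d]$, with $P=P^+$ and $\omega(x_+)=1$. This gives
\[
\Big[(p-P)\omega\Big]_{x_+-d}^{x_++d}=W\big(\Lambda^+-\rho V(x_+)+\vartheta\big),\qquad W=\int_{x_+-d}^{x_++d}\frac{\omega\,dx}{\eps x^2},
\]
where $|\vartheta|\le\tau+Cd\rho$ and $C$ does not depend on $d$. Since $B$ is bounded, $W\ge1/C$.

To the right of $x_+$ both $p$ and $P$ converge to $\pd$. So $B\to m-1/\pd>0$ in $L^1$ there, and $\omega(x_++d)$ is exponentially small in $1/\eps$. In particular, the boundary term at $x_++d$ is $o(\tau)$.

If $s<x_+$, take $d<x_+-s$. To the left of $x_+$ we then have $B\to m-1/\pu<0$, and the other boundary term is $o(\tau)$ too. Hence $|\Lambda^+-\rho V(x_+)|\le2\tau+Cd\rho$.

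If $s=x_+$, then $g(x_+-d)<0$, so $p>\hat p>P$ at that point. The left end then contributes a negative term, and $\Lambda^+-\rho V(x_+)\le2\tau+Cd\rho$.

Since $d$ is arbitrary, \eqref{local} holds at $x_+$. At $x_-$ the two ends exchange roles. The term at $x_--d$ is always $o(\tau)$. The term at $x_-+d$ is $o(\tau)$ if $s>x_-$, and it is negative if $s=x_-$, because then $p<\hat p<P$ there.

Now \eqref{gap} follows from $V(x_-)-V(x_+)=\int_{x_-}^{x_+}p\,dx\to D(s)$. The last assertion follows from \eqref{gap} because $D$ is strictly increasing.\qed

\pf{Lemma \ref{series}}
We drop the signs $\pm$. For $c$ near $c_*$, the function $\ln m-cx^2$ has a nondegenerate local maximum at a point $x(c)$ near $x_\pm$. Let $\la_0$ be its value; it has the stated expansion. The map $t\mapsto\operatorname{sgn}(t-1)\sqrt{\psi(t)}$ is a diffeomorphism of $(0,\infty)$ onto $\RR$. Hence
\[
\psi(mP_0)=\la_0-\ln m+cx^2,\qquad \operatorname{sgn}(mP_0-1)=\operatorname{sgn}(x-x(c))
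\]
defines a smooth function $P_0$ of $(x,c)$. At $c=c_*$ we have $(mP_0)'(x_\pm)=\sqrt{-\ell''(x_\pm)}$. So $B_0=m-1/P_0$ has a simple zero at $x(c)$, with a positive slope $\beta$.

The coefficient of $\eps^k$ in \eqref{wkb} gives
\begin{equation}\label{recursion}
B_0P_k=x^2P_{k-1}'-N_k+\la_k,\qquad k\ge1,
\end{equation}
where $N_k$ is a polynomial in $P_1/P_0,\dots,P_{k-1}/P_0$ and $N_1=0$. Choose $\la_k$ so that the right-hand side vanishes at $x(c)$. Then $P_k$ is smooth and \eqref{wkb} holds. At $c=c_*$ we get $\la_1=-x_\pm^2P_0'(x_\pm)=-\kappa_\pm$.

For (ii), let a tilde mark the new quantities and let $\Delta$ denote the changes. The functions $P_0$ and $\tilde P_0$ agree to first order at $x_+$. Subtracting their equations gives
\[
\tilde P_0\,\Delta m+\big(\beta y+O(y^2)\big)\Delta P_0=0 .
\]
This is the case $i=0$, with $a_0=-P_0(x_+)/\beta$, of the claim
\[
\Delta\la_i=0,\qquad \Delta P_i=a_it\,y^{2k-1-2i}+O(y^{2k-2i}),\qquad a_i\ne0\qquad(0\le i<k).
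\]
Suppose that the claim holds for all indices below $i$, where $1\le i\le k$. Both $\tilde P_i\Delta B_0$ and $\Delta N_i$ are $O(y^{2k+1-2i})$, so \eqref{recursion} gives
\[
B_0\Delta P_i=x_+^2(2k+1-2i)a_{i-1}t\,y^{2k-2i}+\Delta\la_i+O(y^{2k+1-2i}).
\]
For $i<k$ this proves the claim, with $a_i=x_+^2(2k+1-2i)a_{i-1}/\beta$. For $i=k$ it gives $\Delta\la_k=-x_+^2a_{k-1}t$.\qed

\pf{Theorem \ref{phase}}
If one of the assertions fails for every $K$, we take a counterexample for $K=n$ and pass to the subsequence of Lemma \ref{shape}. By Lemma \ref{series}, we may apply Lemma \ref{select} with $P^\pm=P_0^\pm+\eps P_1^\pm$, $\Lambda^\pm=\la_0^\pm+\eps\la_1^\pm$ and $\tau=C\eps^2$, the coefficients being taken at $c=c_n$. Since $|c-c_*|\le C(|\Xi|+\eps)$,
\[
\Lambda^--\Lambda^+=\Xi+o(|\Xi|+\eps).
\]

(i) Suppose that $\Xi\ge\rho D(s_*)+\delta(\rho+\sigma^2)$ along the sequence. The second inequality in \eqref{gap} then excludes $s\le s_*$. So $\mu(U_-)\to1$, a contradiction. The other half follows in the same way from the first inequality in \eqref{gap}.

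(ii) We may assume that $\Xi/\rho\to D(s_0)$ with $s_0\in(x_-,x_+)$. Here $\eps=O(\rho)$ and $\tau=o(\rho)$. Lemma \ref{select} gives $s=s_0$, and Lemma \ref{shape} gives a contradiction.

(iii) Now $(c-c_*)/(\rho+\sigma^2)\to\infty$. On a fixed neighbourhood of $x_+$ we have $\cR[\hat p]\le\la_0^++C\eps$. By Lemma \ref{bounds} and \eqref{local}, we also have $\rho V\ge\rho V(x_-)-C\rho\ge\la_0^--C(\rho+\eps)$ there. Since $\la_0^--\la_0^+\sim(c-c_*)(x_+^2-x_-^2)$, it follows that $\Gamma<0$ near $x_+$. So $J_+$ is empty, and $g$ has exactly one zero, which lies in $J_-$. This is again a contradiction.\qed

\pf{Corollary \ref{pollute}}
By Proposition \ref{standard}, we may assume that $\delta<(\kappa_--\kappa_+)/2$. Take $K$ from Theorem \ref{phase}, and $\sigma_1<1/K$. Choose $K_1\ge2K$ so large that the first condition in Theorem \ref{phase}(i) holds for $\sigma^2\le\rho$. Then choose $K_2$ so large that the second condition holds for $\sigma^2\ge K_2\rho$. Parts (i) and (iii) of the theorem give the claim.\qed

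\pf{Theorem \ref{universal}}
We first make the effects of noise at $x_-$ and $x_+$ agree to all orders. Very small bumps near $x_+$, one for each scale of the noise, will then decide where the threshold lies.

Let $\mathcal C$ be the set of smooth functions with property (i). It is stable under small perturbations in the following sense. Given $r\in\mathcal C$, take a short compact interval $N$ around $x_+$ on which $r'>0$, $r''<0$ and $\ell''<0$. Then there is $\gamma_0>0$ such that, for smooth $\varphi$,
\begin{equation}\label{open}
\operatorname{supp}\varphi\subset N,\quad \varphi(x_+)=\varphi'(x_+)=0,\quad \|\varphi\|_{C^2}\le\gamma_0\quad\Longrightarrow\quad r+\varphi\in\mathcal C .
\end{equation}
From now on $c=c_*$. We call $r\in\mathcal C$ \emph{tied} if $\la_k^-=\la_k^+$ for all $k$.

\step{Step 1: there is a tied recycling rate.}
Suppose that we keep the value and the slope of $r_0$ at $x_\pm$ and multiply the second derivative there by $t\in[0,1]$. As in \eqref{crit}, the constants \eqref{kappa} become
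\[
\kappa_\pm(t)=\frac{1}{\nu_\pm}\Big(\sqrt{\theta_\pm^2+\theta_\pm+t\,x_\pm r_0''(x_\pm)/\nu_\pm}-\theta_\pm\Big).
\]
The radicands are positive at $t=0$ and $t=1$, hence on $[0,1+\gamma_1]$ for some $\gamma_1>0$. By Proposition \ref{standard}, $\kappa_-(1)>\kappa_+(1)$ and $\nu_+\le\nu_-$. Since $\sqrt{\theta^2+\theta}-\theta$ is positive and strictly increasing, $\kappa_-(0)<\kappa_+(0)$. Fix $t\in(0,1)$ with $\kappa_-(t)=\kappa_+(t)$.

Choose an even $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=0$, $\chi''(0)=1$ and $-\gamma_1\le\chi''\le1$. To obtain one, let $\chi''$ be a narrow bump at $0$ plus a small correction, supported away from the bump, that makes $\int_0^1\chi''=\int_0^1x\chi''=0$. Put
\[
r=r_0-(1-t)\sum_\pm r_0''(x_\pm)\,d^2\chi\Big(\frac{x-x_\pm}{d}\Big).
\]
As $d\to0$ we have $r\to r_0$ in $C^1$. On $[x_\pm-d,x_\pm+d]$ we have $r''=\tilde t(x)\,r_0''(x_\pm)+o(1)$, with $t\le\tilde t\le1+\gamma_1$. So for small $d$ the function $\ell$ stays strictly concave on these intervals and the sign of $r''$ is unchanged. (If $r_0''(x_-)=0$, nothing is added near $x_-$.) Thus $r\in\mathcal C$ and $\la_1^-=\la_1^+$.

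By Lemma \ref{series}(ii) we can choose $t_2,t_3,\dots$ successively, so that adding to $m$ a function with Taylor series $\sum_{k\ge2}t_k(x-x_+)^{2k}$ gives $\la_k^+=\la_k^-$ for all $k$. Borel's lemma provides such a function. After a cutoff on a small enough scale it satisfies the conditions in \eqref{open}, because it vanishes to fourth order at $x_+$. We obtain a tied rate $\bar r$, and we fix $N$ and $\gamma_0$ for it.

\step{Step 2: one bump.}
Let $r$ be tied and equal to $\bar r$ near $x_\pm$, and let $\beta=B_0'(x_+)$. For $\phi\in C_c^\infty(0,\infty)$ and a standard normal variable $\xi$, define
\[
F_\phi(t)=\frac{\EE\,\phi(tv\xi)}{m(x_+)},\qquad v=\frac{x_+}{\sqrt{2\beta}},\qquad t\in[1,2].
\]
These functions form a dense subspace of $C[1,2]$. Indeed, if a signed measure $\pi$ annihilates them all, then $\int t^{-1}e^{-y^2/(2v^2t^2)}\pi(dt)=0$ for all $y>0$. By uniqueness of the Laplace transform, $\pi=0$.

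Fix an integer $j\ge3$, a number $\delta>0$, and $\phi$ such that $D(x_-)<F_\phi<D(x_+)$ on $[1,2]$. For $\eta>0$ put
\[
\rho=\eta^{j+1},\qquad \phi_\eta(x)=\rho\,\phi\Big(\frac{x-x_+}{\eta}\Big),
\]
so that $\|\phi_\eta\|_{C^j}=O(\eta)$.

\smallskip\noindent
{\em Claim. If $\eta$ is small enough, then for all $t\in[1,2]$ and all smooth $\varphi$ supported in $N$ with $\|\varphi\|_{C^3}\le\rho^2$, the lake $(r+\phi_\eta+\varphi,b,c_*,\rho,t\eta)$ has profile $D^{-1}(F_\phi(t))$ up to $\delta$, relative to the triple $(r,b,c_*)$.}
\smallskip

Suppose that this fails along a sequence with $\eta\to0$ and $t\to t_0$. Lemmas \ref{bounds}--\ref{select} apply to this sequence. Let $P^-$ and $P$ be the sums in \eqref{wkb} for $r$, at $x_-$ and $x_+$ respectively. Since $r$ is tied, the two sums on the right of \eqref{wkb} have a common value $\Lambda$. As $\eps=t^2\eta^2/2$, the remainder is $O(\rho^2)$. For the perturbed lake we therefore have
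\[
\cR[P^-]=\Lambda+O(\rho^2),\qquad \cR[P]=\Lambda-\Psi+O(\rho\eta^2),\qquad \Psi=\phi_\eta P_0^+ .
\]

We now correct $P$ so as to replace $\Psi$ by a constant. Take a compact interval $N'$ around $x_+$ on which $(B_0/x^2)'>0$, and put
\[
\omega_0=\exp\Big(-\frac1\eps\int_{x_+}^x\frac{B_0(y)}{y^2}\,dy\Big).
\]
Let $\bar\Psi$ be the mean of $\Psi$ under the weight $\omega_0/x^2$ on $N'$. In the variable $(x-x_+)/\eta$, the normalised weight converges to the centred normal law with variance $t_0^2v^2$. Since $P_0^+(x_+)=1/m(x_+)$, we get $\bar\Psi/\rho\to F_\phi(t_0)$.

Let $Q$ vanish at the left end of $N'$ and solve
\[
B_0Q-\eps x^2Q'=\Psi-\bar\Psi,\qquad\text{that is,}\qquad (Q\omega_0)'=-\frac{(\Psi-\bar\Psi)\,\omega_0}{\eps x^2}.
\]
By the choice of $\bar\Psi$, it vanishes at the right end too. If $x$ lies between $z$ and $x_+$, then $\omega_0(z)\le\omega_0(x)e^{-(x-z)^2/(C\eps)}$. Integrating from the end of $N'$ on the same side of $x_+$ as $x$, we obtain $|Q|\le C\rho/\eta$. Consequently,
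\[
\cR[P+Q]=\cR[P]+B_0Q-\eps x^2Q'+O\big((\eps+\rho)|Q|+Q^2\big)=\Lambda-\bar\Psi+O(\rho\eta).
\]
Lemma \ref{select} now applies with $P^+=P+Q$, $\Lambda^-=\Lambda$, $\Lambda^+=\Lambda-\bar\Psi$ and $\tau=C\rho\eta$. It gives $s=D^{-1}(F_\phi(t_0))$. By Lemma \ref{shape} this contradicts the choice of the sequence, and the claim is proved.

\step{Step 3: all curves at once.}
Let $(\zeta_j)_{j\ge3}$ be continuous maps from $[1,2]$ to $(x_-,x_+)$ such that every tail of the sequence is uniformly dense among such maps. Put $r^{(2)}=\bar r$.

Suppose that $r^{(j-1)}$ is tied and equal to $\bar r$ near $x_\pm$, and apply Step 2 to it. By density, choose $\phi$ so that $s_j=D^{-1}\circ F_\phi$ takes values in $(x_-,x_+)$ and is within $1/j$ of $\zeta_j$. Then choose $\eta_j<1/j$ so small that the claim holds with $\delta=1/j$, and that the bump $\varphi_j=\phi_{\eta_j}$ is supported in $N$ and satisfies
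\[
\|\varphi_j\|_{C^j}\le2^{-j}\min\{\gamma_0,\rho_3^2,\dots,\rho_{j-1}^2\},\qquad \rho_i=\eta_i^{i+1}.
\]
Set $r^{(j)}=r^{(j-1)}+\varphi_j$. It belongs to $\mathcal C$ by \eqref{open}, and it is tied because $\varphi_j$ vanishes near $x_\pm$.

The series $r=\bar r+\sum_j\varphi_j$ converges with all its derivatives, and $r\in\mathcal C$ by \eqref{open}. This proves (i). Moreover $\|r-r^{(j)}\|_{C^3}\le\rho_j^2$. By the claim, for every $t\in[1,2]$ the lake $(r,b,c_*,\rho_j,t\eta_j)$ has profile $s_j(t)$ up to $1/j$, relative to $(r^{(j-1)},b,c_*)$. As $j\to\infty$, the functions $H_\pm$ of these triples converge uniformly to those of $(r,b,c_*)$, so the points $s_*$ converge as well. Given $\zeta$ and $\delta$, we obtain (ii) by taking $j$ large with $\zeta_j$ close enough to $\zeta$.\qed

\section{Numerical Illustration}\label{numerics}

The values in this section are rough evaluations of the formulas above and play no part in the proofs. For $r=r_0$ and $b=0.65$, the value used most often in \citet{KL},
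\[
c_*\approx0.40,\quad x_-\approx0.42,\quad x_+\approx1.56,\quad \kappa_-\approx2.9,\quad \kappa_+\approx-0.7,\quad D(s_*)\approx7.9 .
\]
So weak noise lowers the payoff rate of the clean state and raises that of the polluted one. The boundary $\Xi=\rho D(s_*)$ in Theorem \ref{phase} becomes
\[
c\approx0.40+3.5\,\rho+0.8\,\sigma^2,
\]
and the lake is eutrophic for smaller $c$. At $(\rho,\sigma)=(0.03,0.1)$ this gives $c\approx0.51$. That is consistent with the value $c=0.512$ at which \citet{KL} simulate a path moving between the two states. Our theorems are asymptotic, however, and give no explicit bound on how small $\rho$ and $\sigma$ must be.

\end{document}
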